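# A SHORT PROOF OF THE CORRECTED MISE EXPANSION FOR THE GAMMA KERNEL DERIVATIVE ESTIMATOR BY DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gamma kernel estimator of a density derivative on $[0,\infty)$ built from a strongly mixing sample. The main theorem of Markovich (2016) bounds its mean integrated squared error and gives the optimal bandwidth order $n^{-2/7}$ and the rate $n^{-4/7}$. As printed, that theorem is false: the bias constant is wrong, and the hypotheses do not imply the rate. We give a short proof of a corrected theorem, which recovers both orders and has an asymptotic equality in place of the bound. Counterexamples show that neither of the two added conditions can be dropped.

**AMS Subject Classification:** 62G07, 62G20, 60G10.

## 1. INTRODUCTION

Gamma kernels were introduced by Chen [2] to estimate a probability density function (pdf) $f$ on $[0,\infty)$ without putting weight on the negative axis. Dobrovidov and Markovich [3] differentiated Chen's estimator in order to estimate $f'$ from independent identically distributed (i.i.d.) data. Derivative estimation with asymmetric kernels is also treated in [5]. Markovich [7] studied the mean integrated squared error (MISE) under strong mixing, and applied the same method to the multivariate case in [8].

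Two other lines of work are relevant. For convolution kernels, a Fourier argument due to Mokkadem bounds the integrated variance under strong mixing with no assumption on joint densities; see [11, Chapter 1]. For Metropolis–Hastings samples, Sköld and Roberts [12] showed that repeated values inflate the leading variance term.

### 1.1. Contributions of this paper

Our subject is the main result of [7], Theorem 2.1 there. It cannot be proved as stated, because both its inequality and its rate fail, even for i.i.d. data (Section 3). We prove a corrected version with two additional conditions.

- The first is $(xf'')'\in L^2$. We show that it is necessary for the rate $n^{-4/7}$.
- The second limits the mass near zero. It follows from the hypotheses of [7] when the mixing exponent satisfies $\upsilon\le1/2$, and it cannot be omitted for any $\upsilon>1/2$.

The argument of [7] takes the i.i.d. expansion from [3] and then expands $L^q$ norms of the differentiated kernel at each point $x$. Our proof uses nothing from [3] or [7]. It has three short steps, and they also cover the interval $[0,2b)$ that those papers omit from the MISE.

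1. The mean of the estimator is written exactly as an average of $f'$, so no special function enters the bias.
2. We integrate over $x$ before taking expectations. Stirling's formula then shows that kernels at different observations are asymptotically orthogonal.
3. One covariance bound permits dominated convergence over the lags.

The identity in step 1 belongs to the differential calculus for positive linear operators of Adell and Lekuona [1]. The leading bias term is the derivative of Chen's, and no novelty is claimed for its form. The bound in step 3 is a case of the Hilbert space inequality of [9]. We derive it from Rio's scalar inequality [10] by the Gaussian averaging device of Marcinkiewicz and Zygmund.

### 1.2. Practical motivation

The constants in a MISE expansion enter every plug-in bandwidth rule. The correction therefore changes the recommended bandwidth even for independent data. A further change is needed when observations can repeat, as in the Metropolis–Hastings samples used in the simulations of [7].

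### 1.3. Theoretical background

Let $\{X_i\}$ be strictly stationary with pdf $f$ and mixing coefficients
$$\alpha(k)=\sup_j\ \sup\{|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|:\ A\in\sigma(X_i,i\le j),\ B\in\sigma(X_i,i\ge j+k)\}.$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(0,\infty)$. Positive constants $c,C$ may change from line to line. With $\Psi=\Gamma'/\Gamma$, put
$$g_\rho(u)=\frac{u^{\rho-1}e^{-u}}{\Gamma(\rho)},\qquad \dot g_\rho(u)=\partial_\rho g_\rho(u)=g_\rho(u)(\ln u-\Psi(\rho)).$$
Chen's estimator with bandwidth $b$ is
$$\hat f_n(x)=\frac1{nb}\sum_{i=1}^n g_{\rho_b(x)}(X_i/b),\qquad 
\rho_b(x)=\begin{cases}x/b,&x\ge2b,\\ 1+(x/(2b))^2,&0\le x<2b.\end{cases}$$
The map $\rho_b$ is an increasing $C^1$ bijection of $[0,\infty)$ onto $[1,\infty)$. It satisfies $b\rho_b'=\omega(\rho_b)$, where $\omega(\rho)=\min(1,\sqrt{\rho-1})$. Hence
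$$\hat f_n'=\frac1n\sum_{i=1}^n\varphi_b(X_i),\qquad \varphi_b(t)(x)=b^{-1}\rho_b'(x)\,\dot g_{\rho_b(x)}(t/b).$$
Denoting the bias by $B_b=\mathsf E\hat f_n'-f'$, we have
$$MISE=\mathsf E\|\hat f_n'-f'\|^2=\|B_b\|^2+\int_0^\infty\operatorname{var}\hat f_n'(x)\,dx.\tag{1.1}$$

The hypotheses of [7] are as follows, with $P(x)=(f(x)/(3x^2)+f''(x))^2$.

**(M)** $f\in C^2[0,\infty)$, $\ 0<\int_0^\infty P<\infty$, $\ \mathsf EX_1^{-3/2}<\infty$, and $\sum_k\alpha(k)^\upsilon<\infty$ for some $\upsilon\in(0,1)$.

For $b\to0$ and $nb^{3/2}\to\infty$, it is asserted there that
$$MISE\le\frac{b^2}{16}\int_0^\infty P+\frac{\mathsf EX_1^{-3/2}}{4\sqrt\pi\,nb^{3/2}}+\frac{c_1}{nb^{1/2}}+\frac{c_2}{nb^{(1+\upsilon)/2}}+o\Big(b^2+\frac1{nb^{3/2}}\Big),\tag{1.2}$$
and that the optimal bandwidth has order $n^{-2/7}$ and gives $MISE=O(n^{-4/7})$. Here $c_1$ and $c_2$ are multiples of $\int x^{-3/2}(f/x-f')\,dx$ and $\int x^{-(\upsilon+5)/2}f^{1-\upsilon}dx$. When they are finite, their terms are absorbed by the remainder.

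## 2. Main Results

We use the following conditions.

**(A)** For some $\upsilon\in(0,1)$, $\ \sum_k\alpha(k)^\upsilon<\infty$ and $\mathsf P(X_1<x)=O(x^{3/(2-2\upsilon)})$ as $x\to0$.

**(B)** $f\in C^1[0,\infty)$, $f'(0)=0$, $f''$ exists and is locally absolutely continuous on $(0,\infty)$, and $f'',\,xf'''\in L^2$.

Under (B) we write $D=(xf'')'=f''+xf'''$.

**Remark 2.1.** Assume (M). Then $f/x^2\in L^2(0,1)$, so $f(0)=f'(0)=0$ and $\mathsf P(X_1<x)=O(x^3)$. Thus (A) is automatic for $\upsilon\le1/2$.

Moreover, (B) reduces to the requirement that $xf''(x)=\int_0^xD$ for some $D\in L^2$. Indeed, Hardy's inequality then gives $\|f''\|\le2\|D\|$, and $xf'''=D-f''$.

### 2.1. Bias and variance by dependent data

**Lemma 2.1.** *Under (B), $\|B_b-\tfrac b2D\|=o(b)$ as $b\to0$.*

**Lemma 2.2.** *There is an absolute constant $C$ such that $b^{3/2}\|\varphi_b(t)\|^2\le Ct^{-3/2}$ for all $b,t>0$. For all $s,t>0$,*
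$$\lim_{b\to0}b^{3/2}\langle\varphi_b(s),\varphi_b(t)\rangle=\frac{t^{-3/2}}{4\sqrt\pi}\,\mathbf 1\{s=t\}.$$

**Lemma 2.3.** *Under (A), the quantity*
$$\Lambda=\mathsf EX_1^{-3/2}+2\sum_{k\ge1}\mathsf E\big[X_1^{-3/2}\mathbf 1\{X_{1+k}=X_1\}\big]$$
*is finite. As $n\to\infty$ and $b\to0$,*
$$nb^{3/2}\int_0^\infty\operatorname{var}\hat f_n'(x)\,dx\to\frac{\Lambda}{4\sqrt\pi}.$$

### 2.2. The MISE and the optimal bandwidth

**Theorem 2.1.** *Let (A) and (B) hold. As $n\to\infty$ and $b\to0$,*
$$MISE=\frac{b^2}4\|D\|^2+\frac{\Lambda}{4\sqrt\pi\,nb^{3/2}}+o\Big(b^2+\frac1{nb^{3/2}}\Big).\tag{2.1}$$
*Among bandwidth sequences tending to zero, the MISE is asymptotically minimized by*
$$b_{opt}=\Big(\frac{3\Lambda}{4\sqrt\pi\,\|D\|^2}\Big)^{2/7}n^{-2/7},$$
*and $MISE_{opt}\sim\frac7{12}\|D\|^2b_{opt}^2=O(n^{-4/7})$.*

**Remark 2.2.** If every pair $(X_1,X_{1+k})$ has a joint density, then $\Lambda=\int_0^\infty x^{-3/2}f(x)\,dx$. In that case the expansion and the optimal bandwidth are those of an i.i.d. sample, which is the conclusion sought in [7].

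All proofs are in the Appendix.

### 2.3. Examples of strongly mixing processes

Let $f$ satisfy (B) and $f(0)=0$. The Cauchy–Schwarz inequality gives $|f'(x)|\le\sqrt x\,\|f''\|$, so $\mathsf P(X_1<x)=O(x^{5/2})$. Thus any geometrically mixing sequence with this pdf satisfies (A) with $\upsilon=2/5$. If the sequence is a first-order autoregression whose innovations have a density, Remark 2.2 applies.

For a contrast, let $X_{i+1}=X_i$ with probability $q\in(0,1)$, and otherwise draw $X_{i+1}$ afresh from $f$. Then $\alpha(k)\le q^k$ and $\Lambda=\frac{1+q}{1-q}\mathsf EX_1^{-3/2}$. Here the covariances contribute to the leading term.

## 3. Necessity of the corrections

The next result is not used in the proof of Theorem 2.1. Bandwidths are again assumed to tend to zero.

**Proposition 3.1.**

1. *For i.i.d. data with $f(x)=x^2e^{-x}/2$, conditions (M), (A) and (B) hold, but (1.2) is false for $b=n^{-2/7}$.*
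2. *Under (M) and (A), some bandwidth sequence gives $MISE=O(n^{-4/7})$ if and only if (B) holds. There are i.i.d. sequences satisfying (M) and (A) but not (B).*
3. *For each $\upsilon\in(1/2,1)$ there is a stationary Markov chain with a transition density that satisfies (B) and (M) with this $\upsilon$, and for which $n^{4/7}MISE\to\infty$ along every bandwidth sequence.*

The function $P$ comes from [3]. There a Taylor expansion with remainder $o(b)$ is divided by $b$, and terms of order $b$ in the bias are lost.

## 4. APPENDIX

**Proof of Lemma 2.1.** Put $\delta(y)=(\int_0^y(f'')^2)^{1/2}$. This function is bounded and nondecreasing, $\delta(0+)=0$, and
$$|f'(y)|\le\sqrt y\,\delta(y).\tag{4.1}$$

Let $G_\rho,U,Z$ be independent, with $G_\rho$ of density $g_\rho$, $U$ uniform on $(0,1)$ and $Z$ standard exponential. The density $q_\rho$ of $G_\rho+UZ$ has Laplace transform $(1+\lambda)^{-\rho}\ln(1+\lambda)/\lambda$. Therefore
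$$\mathsf P(G_\rho>u)=\int_0^\rho q_r(u)\,dr\quad\text{for a.e. }u>0,$$
since both sides have Laplace transform $(1-(1+\lambda)^{-\rho})/\lambda$. Multiply by $bf'(bu)$ and integrate over $u$. Fubini's theorem applies by (4.1) and gives
$$\mathsf Ef(bG_\rho)=f(0)+b\int_0^\rho\mathsf Ef'(b(G_r+UZ))\,dr.$$
At $\rho=\rho_b(x)$ the left side is $\mathsf E\hat f_n(x)$. It can be differentiated under the expectation, because $\dot g_\rho(u)$ is bounded for $u>0$ and $\rho$ in a compact subset of $(1,\infty)$. So for a.e. $x$,
$$\mathsf E\hat f_n'(x)=\min\Big(1,\frac x{2b}\Big)\,\mathsf Ef'(Y),\qquad Y=b(G_{\rho_b(x)}+UZ).\tag{4.2}$$

*The case $x<2b$.* Here $Y$ is stochastically smaller than $bG_3$. By (4.1) and (4.2),
$$|B_b(x)|\le\sqrt b\,\Big(\mathsf E\big[\sqrt{G_3}\,\delta(bG_3)\big]+\sqrt2\,\delta(2b)\Big)=o(\sqrt b).$$
Hence $\int_0^{2b}B_b^2=o(b^2)$.

*The case $x\ge2b$.* Here
$$\mathsf E(Y-x)=\frac b2,\qquad \mathsf E(Y-x)^2=xb+\frac23b^2\le\frac43xb,$$
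and $\mathsf E(Y-x)^4=O(b^2)$ for fixed $x$. Taylor's formula in (4.2) gives
$$\frac{B_b(x)}b=\frac{f''(x)}2+\frac1b\,\mathsf E\big[(Y-x)^2R(x,Y)\big],\qquad R(x,y)=\frac{\int_x^y(y-t)f'''(t)\,dt}{(y-x)^2}.\tag{4.3}$$
For $t$ between $x$ and $y$ we have $|y-t|/t\le|y-x|/x$. Thus $|R(x,y)|\le M(x)/x$, where
$$M(x)=\sup_{y>0,\,y\ne x}\frac1{y-x}\int_x^yt|f'''(t)|\,dt.$$
By the Hardy–Littlewood maximal theorem, $M\in L^2$. So $|B_b|/b$ is dominated on $[2b,\infty)$ by $|f''|/2+4M/3\in L^2$.

Almost every $x$ is a Lebesgue point of $f'''$ with $M(x)<\infty$. At such a point $R(x,\cdot)$ is bounded and $R(x,y)\to f'''(x)/2$ as $y\to x$. Hence $R(x,Y)\to f'''(x)/2$ in mean square. By the fourth moment bound and the Cauchy–Schwarz inequality, (4.3) gives $B_b(x)/b\to D(x)/2$. Dominated convergence now yields $b^{-1}B_b\mathbf 1_{[2b,\infty)}\to D/2$ in $L^2$. ∎

**Proof of Lemma 2.2.** Put $u=s/b$ and $v=t/b$. The substitution $\rho_b(x)=r^2$ gives
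$$(st)^{3/4}b^{3/2}\langle\varphi_b(s),\varphi_b(t)\rangle=\int_{\mathbb R}h_u(r-\sqrt u)\,h_v(r-\sqrt v)\,dr,\tag{4.4}$$
where
$$h_u(w)=u^{3/4}\sqrt{2r\,\omega(\rho)}\;\dot g_\rho(u),\qquad r=\sqrt u+w,\quad\rho=r^2,$$
for $r>1$, and $h_u(w)=0$ for $r\le1$. By Stirling's formula,
$$g_\rho(u)=\frac{\theta(\rho)\,r}{\sqrt{2\pi}\,u}\,e^{-H},\qquad H=\rho\ln\frac\rho u-\rho+u\ge w^2,\tag{4.5}$$
where $0<\theta\le1$ and $\theta(\rho)\to1$ as $\rho\to\infty$. The inequality follows from $\ln(r/\sqrt u)\ge1-\sqrt u/r$. Thus, for $r>1$,
$$h_u(w)=\theta(\rho)\sqrt{\frac{\omega(\rho)}\pi}\,\Big(\frac r{\sqrt u}\Big)^{3/2}e^{-H}\cdot\sqrt u\,(\ln u-\Psi(\rho)).$$

Let $u\ge1$. Then both $r/\sqrt u$ and $\sqrt u/r$ are at most $1+|w|$. Together with the standard bound $0<\ln\rho-\Psi(\rho)<1/\rho$, this gives
$$\sqrt u\,|\ln u-\Psi(\rho)|\le2(1+|w|)^2,\qquad |h_u(w)|\le2(1+|w|)^{7/2}e^{-w^2}.$$
For $u<1$ we use instead $|\dot g_\rho(u)|\le(|\ln u|+|\Psi(\rho)|)/\Gamma(\rho)$, which gives $\int h_u^2\le Cu^{3/2}(1+\ln^2u)$. So $\sup_{u>0}\int h_u^2<\infty$, and (4.4) proves the first claim.

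For fixed $w$ and $u\to\infty$, we have $H\to2w^2$ and $\sqrt u(\ln u-\Psi(\rho))\to-2w$. By dominated convergence, $h_u$ tends in $L^2(\mathbb R)$ to
$$h(w)=-\frac{2w}{\sqrt\pi}e^{-2w^2},\qquad\text{with}\quad\int h^2=\frac1{4\sqrt\pi}.$$
Hence (4.4) equals $\int h(w)\,h\big(w+(\sqrt s-\sqrt t)/\sqrt b\big)\,dw+o(1)$ as $b\to0$. The limit is $\int h^2$ if $s=t$ and zero otherwise. ∎

**Proof of Lemma 2.3.** Put $V_i=b^{3/4}\varphi_b(X_i)$ and $\kappa_k=\mathsf E\langle V_1,V_{1+k}\rangle-\|\mathsf EV_1\|^2$. By stationarity,
$$nb^{3/2}\int_0^\infty\operatorname{var}\hat f_n'(x)\,dx=\kappa_0+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\kappa_k.\tag{4.6}$$
Let $p=1/(1-\upsilon)>1$. Lemma 2.2 and (A) give
$$\|V_i\|^2\le CX_i^{-3/2},\qquad\mathsf P(X_i^{-3/2}>\lambda)\le C\lambda^{-p}\quad(\lambda>0).\tag{4.7}$$
In particular $\mathsf EX_1^{-3/2}<\infty$, so the limit in Lemma 2.2 may be taken under the expectation.

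We have $\|\mathsf EV_1\|^2=\mathsf E\langle V_1,V^*\rangle$, where $V^*$ is built from an independent copy of $X_1$. This tends to zero, because the copy differs from $X_1$ almost surely. Thus, for every $k\ge0$,
$$\kappa_k\to\frac1{4\sqrt\pi}\,\mathsf E\big[X_1^{-3/2}\mathbf 1\{X_{1+k}=X_1\}\big].$$
It remains to show that $|\kappa_k|\le C\alpha(k)^\upsilon$ for $k\ge1$, uniformly in $b$. Both claims then follow by dominated convergence in (4.6).

Let $\xi,\eta$ be real square integrable functions of $X_1$ and $X_{1+k}$, respectively. Rio's inequality [10, Theorem 1.1] states that
$$|\operatorname{cov}(\xi,\eta)|\le2\int_0^{2\alpha(k)}Q_\xi(z)Q_\eta(z)\,dz,\qquad Q_\xi(z)=\inf\{t\ge0:\mathsf P(|\xi|>t)\le z\}.$$
If $\xi$ and $\eta$ have the same law, then $Q_\xi^2\le\lambda+(Q_\xi^2-\lambda)_+$ gives, for all $\lambda>0$,
$$|\operatorname{cov}(\xi,\eta)|\le4\alpha(k)\lambda+2\,\mathsf E(\xi^2-\lambda)_+.$$

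Take an orthonormal basis $(e_j)$ of $L^2$ and put $e=\sum_{j\le m}\gamma_je_j$. Apply the last inequality to $\xi=\langle V_1,e\rangle$ and $\eta=\langle V_{1+k},e\rangle$. Then average over i.i.d. standard normal coefficients $\gamma_j$, independent of the data.

The averaged covariance is $\sum_{j\le m}\operatorname{cov}(\langle V_1,e_j\rangle,\langle V_{1+k},e_j\rangle)$, which tends to $\kappa_k$ by Parseval's identity. Given $V_1$, the variable $\xi$ is centred normal with variance at most $\|V_1\|^2$. Therefore
$$|\kappa_k|\le4\alpha(k)\lambda+2\,\mathsf E(\gamma_1^2\|V_1\|^2-\lambda)_+\le4\alpha(k)\lambda+C\lambda^{1-p}.$$
The last step integrates the bound $\mathsf P(\gamma_1^2\|V_1\|^2>z)\le C\,\mathsf E|\gamma_1|^{2p}z^{-p}$, which follows from (4.7). Take $\lambda=\alpha(k)^{-1/p}$, or let $\lambda\to\infty$ if $\alpha(k)=0$. This gives $|\kappa_k|\le C\alpha(k)^\upsilon$. ∎

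**Proof of Theorem 2.1.** Inserting Lemmas 2.1 and 2.3 into (1.1) gives (2.1).

Clearly $\Lambda>0$. Also $\|D\|>0$. Otherwise $xf''$ would be constant, hence zero because $f''\in L^2$, and the pdf $f$ would be linear.

With $z=b/b_{opt}$, formula (2.1) now reads
$$MISE=(1+o(1))\,\frac{\|D\|^2b_{opt}^2}4\Big(z^2+\frac43z^{-3/2}\Big).$$
The last factor has its unique minimum $7/3$ at $z=1$. ∎

**Proof of Proposition 3.1.**

*Part 1.* Take $\upsilon=1/10$, so that $c_1$ and $c_2$ are finite. We have
$$D(x)=\tfrac12(2-10x+7x^2-x^3)e^{-x},\qquad P(x)=\tfrac14\big(\tfrac73-4x+x^2\big)^2e^{-2x},$$
and (M), (A), (B) hold. Using $\int_0^\infty x^ke^{-2x}dx=k!/2^{k+1}$, we get
$$\frac{\|D\|^2}4=\frac9{128}=\frac{162}{2304},\qquad\frac1{16}\int_0^\infty P=\frac{35}{2304}.$$
By (2.1), for $b=n^{-2/7}$ the left side of (1.2) exceeds the right side by $(127/2304+o(1))n^{-4/7}$.

*Part 2.* Sufficiency is Theorem 2.1. Conversely, let $MISE=O(n^{-4/7})$. Lemma 2.3 forces $b\ge cn^{-2/7}$, so $\|B_b\|=O(b)$. Along a subsequence, $2B_b/b$ converges weakly to some $D\in L^2$.

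For fixed $x>0$,
$$\frac{\mathsf E\hat f_n(x)-f(x)}b\to\frac{xf''(x)}2.\tag{4.8}$$
To see this, split $f$ at $2x$. The part on $[0,2x]$ is bounded and twice differentiable at $x$. Since $bG_{x/b}$ has mean $x$, variance $xb$ and fourth central moment $O(b^2)$, Taylor's formula gives the stated limit for this part. The other part is integrable and contributes $o(b)$ to $\mathsf E\hat f_n(x)$. Indeed, by (4.5) the kernel at $t>2x$ is at most $t^{-1}\sqrt{x/b}\,e^{-(\sqrt t-\sqrt x)^2/b}$.

Integrating $2B_b/b$ over $[y,x]$ and using (4.8), we obtain $xf''(x)-yf''(y)=\int_y^xD$. Letting $y\to0$ and applying Remark 2.1 gives (B).

For the example, take i.i.d. data with $f$ proportional to $((x-1)(2-x))_+^{9/4}$. Conditions (M) and (A) hold, but $f'''$ has order $(x-1)^{-3/4}$ as $x\downarrow1$, so (B) fails.

*Part 3.* We adapt the chain of [4] and bound its mixing rate by a Nash-type argument as in [6]. Let $f(x)=x^2e^{-x}/2$, fix $\beta\in(3/2,3\upsilon)$ and put $a=3/\beta$.

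Divide $(0,\infty)$ into the cells $J_0=[1,\infty)$ and $J_m=[2^{-m},2^{1-m})$, $m\ge1$. Set $p(t)=2^{-m\beta}$ on $J_m$. From state $t$, with probability $1-p(t)$ draw the next state from $f$ conditioned on the cell of $t$. Otherwise draw it from the density proportional to $pf$.

Below, moments of functions are taken under $f$, and $\Pi$ denotes conditional expectation given the cell. The transition operator is
$$Th=(1-p)\Pi h+p\,\mathsf E(ph)/\mathsf Ep.$$
It is self-adjoint on $L^2(f)$, with $T1=1$, $0\le T\le I$ and $T=\Pi T\Pi$. In particular $f$ is invariant, and we start the chain from $f$. By Jensen's inequality,
$$\mathcal E(h):=\mathsf E[h(I-T)h]\ge\min_z\mathsf E[p(h-z)^2],\tag{4.9}$$
with equality when $h=\Pi h$.

*Mixing rate.* We have $\mathsf P(p<\varepsilon)\le2\varepsilon^a$ for all $\varepsilon>0$. If $0\le h\le1$, the minimizer in (4.9) lies in $[0,1]$, so
$$\operatorname{var}h\le\mathcal E(h)/\varepsilon+2\varepsilon^a.$$
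The choice $\varepsilon^a=\frac14\operatorname{var}h$ gives $\mathcal E(h)\ge c(\operatorname{var}h)^{1+1/a}$. Since $T^2\le T$, the numbers $v_k=\operatorname{var}T^kh$ satisfy
$$v_k-v_{k+1}\ge\mathcal E(T^kh)\ge cv_k^{1+1/a}.$$
By convexity, $v_{k+1}^{-1/a}\ge v_k^{-1/a}+c/a$. So $v_k\le Ck^{-a}$, uniformly in $h$. The Markov property and self-adjointness then give
$$\alpha(2k)\le\sup_{0\le h,\tilde h\le1}|\operatorname{cov}(T^kh,T^k\tilde h)|\le Ck^{-a}.$$
As $a\upsilon>1$, condition (M) holds.

*Variance.* Let $\psi=g_3-g_2$, which is positive on $(2,\infty)$. By the Cauchy–Schwarz inequality,
$$\int_{2b}^{3b}\operatorname{var}\hat f_n'(x)\,dx\ge\frac1b\operatorname{var}\big(\hat f_n(3b)-\hat f_n(2b)\big)=\frac1{b^3}\operatorname{var}\Big(\frac1n\sum_{i=1}^n\psi(X_i/b)\Big).\tag{4.10}$$
Replace $\psi(\cdot/b)$ by $h=\Pi[\psi(\cdot/b)]$. Because $T=\Pi T\Pi$, this preserves the covariances at nonzero lags, and it does not increase the one at lag zero.

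For small $b$ the interval $[3b,12b]$ contains a cell, so $\mathsf Eh^2\ge cb^3$. Also $|\mathsf Eh|\le Cb^3$, and hence $\operatorname{var}h\ge cb^3$. Equality in (4.9) and the bound $p(t)\le t^\beta$ give
$$\mathcal E(h)\le\mathsf E[X_1^\beta\psi(X_1/b)^2]\le Cb^{3+\beta}.$$
Since $T^k\ge0$ and $I-T^k\le k(I-T)$,
$$\operatorname{cov}(h,T^kh)\ge(\operatorname{var}h-k\mathcal E(h))_+\ge cb^3(1-Ckb^\beta)_+.$$
Summing over the lags shows that (4.10) is at least $c\min(1,n^{-1}b^{-\beta})$. Together with Lemma 2.1, this yields
$$MISE\ge c\big(b^2+\min(1,n^{-1}b^{-\beta})\big)\ge cn^{-2/(2+\beta)}.$$
Finally, $2/(2+\beta)<4/7$ because $\beta>3/2$. ∎
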